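# The Price of Realizing Convex Data Features by Deep Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Shi and Lin bounded the covering numbers of deep nets with a prescribed structure and deduced a lower bound for approximating smooth functions. We determine how far covering numbers can underestimate the error of such nets on a convex data feature. Nets with $n$ free parameters, depth $L$, width $D$ and polynomially bounded weights have capacity $\kappa=nL\log D$. If a convex class of $r$-smooth functions of $d$ variables has $\varepsilon$-entropy at most $\varepsilon^{-1/\alpha}$, where $\alpha>1/2$, this capacity permits the error $\kappa^{-\alpha}$. We prove that, for widths from polynomial to stretched exponential in $nL$, the worst-case error of ReLU nets has the exact order
$$\min\{\kappa^{-r/d},\ \sqrt{nL}\,\kappa^{-\alpha}\},$$
even when the structure and all fixed weights are designed for the class. One class attains the lower bound at all sizes. At fixed depth, no other Lipschitz activation function improves the order.

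## I. Introduction

A data feature, such as smoothness or rotation-invariance, is modeled by a class of target functions. To realize it, one designs a network in which most weights are fixed or shared, and fits the few remaining parameters to the target. Guo, Shi and Lin [1] studied the capacity of exactly this model. They showed that deep nets realize several features without a larger capacity than shallow nets have. They also proved that, on $r$-smooth functions, nets with weights bounded by $R$ have error at least of order
$$[L^2n\log n\,\log(RD)]^{-r/d}.\tag{1}$$
They expected that deep nets can go below (1) once smoothness is combined with further features [1, Sec. III-B].

The proof of (1) compares the covering numbers of the nets with those of the feature. An additional feature lowers the latter and so removes the obstruction. It is then natural to ask for a converse: if a feature has small covering numbers, does some structure realize it with correspondingly small capacity? We answer this question for convex features. These include smoothness balls, their intersections with linear invariance constraints, and convex hulls of dictionaries.

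Our first aim is to show that the converse fails by a power of $n$. We construct a convex feature on which every structure has an error far above the level given by covering numbers. Its entropy can be polynomially smaller than that of the smoothness ball while it is no easier to approximate.

Our second aim is to show that this example is the worst one. For every convex feature we construct a ReLU structure that meets the lower bound up to a constant factor. The main step is a geometric theorem on covering convex sets by sums of small sets.

Section II introduces the model and states the lower bound. Section III gives the matching upper bound and its consequences. Section IV concludes, and the appendices contain the proofs.

## II. Limitations of Deep Nets in Realizing Convex Features

### A. Structures and features

Let $\mathbb I^d=[-1,1]^d$ carry the uniform probability measure, with norms $\|\cdot\|_p$. A net with $L$ hidden layers is a function $\vec a\cdot\vec h_L(x)$, where
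$$\vec h_0(x)=x,\qquad \vec h_k(x)=\sigma_k(W_k\vec h_{k-1}(x)+\vec b_k).$$
We fix $c\ge1$ and use the hypothesis of [1] on $\sigma=(\sigma_k)_{k\ge1}$.

**Assumption 1.** For all $k,t,t'$, we have $|\sigma_k(t)-\sigma_k(t')|\le c|t-t'|$ and $|\sigma_k(t)|\le c(|t|+1)$.

A *structure* $\mathcal S$ of *type* $(n,L,D,R)$ prescribes $L$ hidden widths, each at most $D$. It assigns to every entry of $W_k,\vec b_k,\vec a$ either a fixed number in $[-R,R]$ or one of the variables $\theta_1,\dots,\theta_n$. A variable may occur any number of times. We assume $R\ge1$, $D\ge\max\{d,2\}$ and $1\le n\le2LD^2$. The last condition is harmless, as there are at most $2LD^2$ entries.

Let $\mathcal H_{\mathcal S,\sigma}$ be the set of nets obtained from $\theta\in[-R,R]^n$. Sparse, convolutional and fully connected nets are all included. Put
$$\lambda=L\log_2(RD),\qquad \kappa=n\lambda .$$

Write $\mathcal N(\varepsilon,V,L_q)$ for the least number of closed $\varepsilon$-balls of $L_q$ that cover $V$, and
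$$\operatorname{dist}(U,V,L_p)=\sup_{f\in U}\inf_{h\in V}\|f-h\|_p.$$
Lemma 1 below gives $\log\mathcal N(\varepsilon,\mathcal H_{\mathcal S,\sigma},L_\infty)=O(\kappa)$ when $1/\varepsilon$ is polynomial in $\kappa$. We therefore call $\kappa$ the capacity.

Let $Lip^r$, $r>0$, be the unit Hölder ball on $\mathbb I^d$. Its members have all derivatives of orders $0,\dots,\lceil r\rceil-1$ bounded by one, and those of top order are $(r-\lceil r\rceil+1)$-Hölder with constant one.

**Definition 1.** For $\alpha>1/2$, let $\mathfrak U_{\alpha,q}$ be the family of nonempty convex sets $U\subset Lip^r$ such that
$$\log_2\mathcal N(\varepsilon,U,L_q)\le\varepsilon^{-1/\alpha}\qquad\text{for all }\varepsilon>0.\tag{2}$$

Unless stated otherwise, constants depend only on $c,d,r,\alpha$. The letter $C$ may change from line to line.

### B. A short review of covering numbers as a benchmark

Petrova and Wojtaszczyk [2] bounded the error of nets on an arbitrary compact class from below in terms of its entropy. When (2) is sharp, such a comparison gives the order $\kappa^{-\alpha}$. It cannot give more. Indeed, (2) provides a set of at most $2^\kappa$ functions that approximates $U$ within $\kappa^{-\alpha}$. This set also has pseudo-dimension at most $\kappa$, so arguments based on that quantity meet the same obstacle.

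The entropy benchmark is attained in many cases. Deep nets reach its exponent on Besov and modulation balls [3], and its exact order on Hölder balls [4]. Approximation of Hölder functions with few trainable parameters in a larger net is studied in [8], [9]. In a Hilbert space, Lipschitz encoders and decoders attain the entropy rate on every compact class [5], but no bound is placed on their size.

For linear methods on symmetric convex classes, the loss against entropy is at most $\sqrt n$, and this is sharp [6], [7]. The example used there is the convex hull of ReLU-type ridge functions. Nets do attain the entropy rate on it [7], so it shows no loss for nets.

| Reference | Approximants | Classes | Error |
|---|---|---|---|
| [1], [2] | bounded-weight nets | smooth; compact | at least the entropy rate |
| [3], [4] | ReLU nets | classical balls | entropy rate attained |
| [5] | Lipschitz decoders of any size | compact | $O(n^{-\alpha})$ |
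| [6], [7] | $n$-dimensional subspaces | convex | worst case $n^{1/2-\alpha}$ |
| This paper | structured ReLU nets | convex, in $Lip^r$ | worst case $\min\{\kappa^{-r/d},\sqrt{nL}\,\kappa^{-\alpha}\}$ |

*Table I. Approximation errors compared with entropy.*

### C. A lower bound beyond covering numbers

Define
$$\Phi(\kappa,s)=\min\big\{\kappa^{-r/d},\ \sqrt{\kappa/s}\;\kappa^{-\alpha}\big\}.$$
The following theorem is proved in Appendix A.

**Theorem 1.** *Let $\alpha>1/2$ and let $\sigma^*$ satisfy Assumption 1. There are a constant $C_1>0$ and a compact symmetric set $U^*\in\mathfrak U_{\alpha,\infty}$ such that every structure $\mathcal S$, of every type $(n,L,D,R)$, satisfies*
$$\operatorname{dist}(U^*,\mathcal H_{\mathcal S,\sigma^*},L_1)\ge C_1\Phi(\kappa,\log_2(D\lambda)).\tag{3}$$
*Moreover, for every $\sigma$ satisfying Assumption 1,*
$$\operatorname{dist}(U^*,\mathcal H_{\mathcal S,\sigma},L_1)\ge C_1\Phi(\kappa,\lambda)=C_1\min\{\kappa^{-r/d},\sqrt n\,\kappa^{-\alpha}\}.\tag{4}$$

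The structure may be chosen with full knowledge of $U^*$, and in (4) so may the activation functions. The entropy is bounded in $L_\infty$ and the error is measured in $L_1$, so the theorem holds for every pair of $L_p$ norms. To our knowledge, no earlier lower bound for nets of arbitrary depth and structure exceeds the entropy rate of a convex class by a power.

The proof uses a second budget besides capacity. The free parameters carry $O(\kappa)$ bits, while the structure itself is described by $2^{O(s)}$ bits, where $s=\log_2(D\lambda)$. Consequently a random list of $2^{O(s)}$ sign patterns on $O(\kappa)$ cells contains, for each structure, a pattern that it misses. Yet the convex hull of the list is covered by $2^{O(\kappa)}$ cubes of radius $\sqrt{s/\kappa}$.

## III. Sharpness of the Lower Bound

### A. Realizing an arbitrary convex feature

The next theorem, proved in Appendix C, shows that no convex feature is harder than $U^*$.

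**Theorem 2.** *Let $\alpha>1/2$. There are constants $\beta,C_2\ge1$ with the following property. Suppose that $L\ge2$ and*
$$(nL)^\beta\le D\le2^{(nL)^{1/4}}.\tag{5}$$
*Then for each $U\in\mathfrak U_{\alpha,2}$ there is a structure $\mathcal S$ of type $(n,L,D,1)$ such that*
$$\operatorname{dist}(U,\mathcal H_{\mathcal S,\mathrm{ReLU}},L_2)\le C_2\min\{\kappa^{-r/d},\sqrt{nL}\,\kappa^{-\alpha}\},\qquad\kappa=nL\log_2D.$$
*The bound $C_2\kappa^{-r/d}$ also holds for $U=Lip^r$.*

Under (5) and $R\le D$, both $\log(RD)$ and $\log(D\lambda)$ are comparable to $\log D$. The two theorems therefore give the exact order.

**Corollary 1.** *Let $1\le p\le2\le q\le\infty$, $L\ge2$ and $1\le R\le D$, and assume (5). With the infimum taken over structures of type $(n,L,D,R)$,*
$$\sup_{U\in\mathfrak U_{\alpha,q}}\ \inf_{\mathcal S}\ \operatorname{dist}(U,\mathcal H_{\mathcal S,\mathrm{ReLU}},L_p)\asymp\min\{\kappa^{-r/d},\sqrt{nL}\,\kappa^{-\alpha}\}.\tag{6}$$
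*The same holds, with constants depending also on $L$, if the infimum ranges in addition over all $\sigma$ satisfying Assumption 1.*

### B. Remarks and discussions

For fixed depth and polynomial width satisfying (5), the order in (6) is
$$\min\{(n\log n)^{-r/d},\ n^{1/2-\alpha}(\log n)^{-\alpha}\}.$$
This gives a precise form of the expectation in [1]. Every convex feature with entropy exponent $\alpha$ beats the rate of the smoothness ball if and only if
$$\alpha\ge r/d+1/2.$$
At equality, the guaranteed gain is exactly $\sqrt{\log n}$. For $r/d<\alpha<r/d+1/2$, the feature $U^*$ has polynomially smaller entropy than $Lip^r$ and the same order of error.

By [6, Cor. 2.1] and piecewise polynomial approximation, $n$-dimensional subspaces approximate $U^*$ in $L_2$ with error $O(\min\{n^{-r/d},n^{1/2-\alpha}\})$. On this feature, nets of fixed depth with polynomial width and weights thus gain at most a power of $\log n$ over linear methods.

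Convexity cannot be dropped from Theorem 2. Lemma 2 with $\rho=N^{-r/d}$ gives $2^{O(s)}$ functions in $Lip^r$, each of size at most $\rho$, on which every structure has error of order at least $\kappa^{-r/d}$. For polynomial widths $s=O(\log\kappa)$, so this finite set satisfies (2) for any given $\alpha$ once $\kappa$ is large.

The set $U^*$ is obtained by a random choice, and it does not contradict the positive results reviewed in [1] for particular features. We do not know whether Theorem 1 is sharp for $p>2$, for $q<2$, or for widths outside (5).

## IV. Conclusion

Covering numbers do not determine how well structured deep nets realize a convex feature. The lower bound they provide can be raised by the factor $\sqrt{nL}$, until it reaches the rate of the surrounding smoothness ball. In the range of Corollary 1, it can be raised no further.

## Appendix A: Proof of Theorem 1

We need three lemmas. The first is a standard perturbation estimate, compare [2], [11]. Put $Q=3cRD$.

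**Lemma 1.** *Consider two nets of depth $L$ with the same widths, at most $D$, with entries in $[-R,R]$ and activations satisfying Assumption 1. Suppose that corresponding entries differ by at most $\delta$, and that corresponding activations differ by at most $\delta$ on $[-Q^L,Q^L]$. Then the nets differ by at most $Q^{3L}\delta$ on $\mathbb I^d$.*

*Proof.* By induction, the inputs and outputs of $\sigma_k$ are bounded by $Q^k$. Let $e_k$ be the largest difference between corresponding outputs in layer $k$. Then $e_0=0$ and
$$e_k\le c(RDe_{k-1}+\delta DQ^{k-1}+\delta)+\delta\le Qe_{k-1}+\delta Q^k.$$
Hence $e_L\le L\delta Q^L$. The nets differ by at most $RDe_L+\delta DQ^L\le(L+1)Q^{L+1}\delta\le Q^{3L}\delta$. ∎

For $N=2^{jd}$, split $\mathbb I^d$ into $N$ equal cubes with centers $\xi_i$. Fix a nonzero smooth function $g$, supported in $(-1,1)^d$, with $0\le g\le1$. Define
$$\Gamma_Ny=\sum_{i=1}^Ny_i\,g(2^j(\cdot-\xi_i)),\qquad y\in\mathbb R^N.$$
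For $y\in[-1,1]^N$, the derivatives of order $l\le\lceil r\rceil$ of $N^{-r/d}\Gamma_Ny$ are $O(2^{j(l-r)})$. After multiplying $g$ by a small constant, we therefore have $N^{-r/d}\Gamma_Ny\in Lip^r$. With $\mu=\|g\|_1$,
$$\|\Gamma_Ny\|_\infty\le\|y\|_{\ell_\infty},\qquad\|\Gamma_Ny\|_1=\mu\|y\|_{\ell_1}/N.\tag{7}$$

We treat two cases together. In case (i), only $\sigma^*$ is allowed and $s=\lceil\log_2(D\lambda)\rceil$. In case (ii), every $\sigma$ satisfying Assumption 1 is allowed and $s=\lceil\lambda\rceil$. Put $b=\max\{\alpha,r/d\}$.

The next lemma combines Shannon's method of counting circuits [12] with a random choice of vertices, in the spirit of Gluskin [13].

**Lemma 2.** *There are constants $C_3\ge16$ and $C_4\ge1$ with the following property. Fix a type and a case. Let $N$ be the least power of $2^d$ with $N\ge C_3\kappa$, and let $N^{-b}\le\rho\le1$. There is $\Omega\subset\{-1,1\}^N$ with $|\Omega|\le2^{C_4s}$ such that*
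$$\operatorname{dist}(\rho\Gamma_N\Omega,\mathcal H_{\mathcal S,\sigma},L_1)\ge\mu\rho/8$$
*for all $\mathcal S$ of this type and all allowed $\sigma$.*

*Proof.* Let $\delta=\mu\rho Q^{-3L}/8$. Since $n\le2LD^2$, we have $\ln\kappa\le C\lambda$. Thus
$$\ln(3R/\delta)\le C(\lambda+\ln C_3),$$
with $C$ independent of $C_3$.

Round all fixed entries and all values of the variables toward zero to multiples of $\delta$. In case (ii), also replace each activation by a member of a fixed uniform $\delta$-net of the admissible activations on $[-Q^L,Q^L]$. These functions are $c$-Lipschitz and bounded by $c$ at zero, so the net can be chosen with at most $\exp(CQ^L/\delta)$ members.

By Lemma 1, each $\mathcal H_{\mathcal S,\sigma}$ lies within $\mu\rho/8$ of the resulting finite set $Y$. We fix $C_3$ so large that
$$\ln|Y|\le n\ln(3R/\delta)\le C\kappa(1+\ln C_3)\le N/16.$$

Let $\mathfrak Y$ be the family of all sets $Y$ that arise. In case (i), counting widths and entries gives
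$$\log_2|\mathfrak Y|\le L\log_2D+2LD^2\log_2(n+3R/\delta)\le C(D\lambda)^2\le2^{Cs}.$$
In case (ii) we add $CLQ^L/\delta\le2^{C\lambda}$, and the total is again at most $2^{Cs}$.

Fix a function $h$. If $\rho\Gamma_Nv$ and $\rho\Gamma_Nv'$ are both within $\mu\rho/4$ of $h$ in $L_1$, then (7) shows that the sign vectors $v,v'$ differ in at most $N/4$ places. By Hoeffding's inequality, such vectors form a fraction at most $e^{-N/8}$ of $\{-1,1\}^N$. For uniformly random $v$, the function $\rho\Gamma_Nv$ is therefore within $\mu\rho/4$ of a given $Y$ with probability at most $e^{-N/16}<1/2$.

Draw $\lfloor\log_2|\mathfrak Y|\rfloor+1$ independent vectors. By a union bound, with positive probability every $Y\in\mathfrak Y$ is at distance more than $\mu\rho/4$ from one of the corresponding functions. Take such a sample as $\Omega$. ∎

The third lemma bounds the entropy of a weighted convex hull. It adapts Maurey's empirical method [14], [15] to the maximum norm. Weights of this kind are familiar from Talagrand's work on Gaussian processes [16].

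**Lemma 3.** *Let $v_i\in[-1,1]^N$ and $\ell_i\ge1$ be at most countably many, with $\sum_ie^{-\ell_i}\le1$. Let $Z$ be the absolutely convex hull of the vectors $v_i/\sqrt{\ell_i}$. For every real $0<k\le N$,*
$$\ln\mathcal N\big(3k^{-1/2}\ln(eN/k),Z,\ell_\infty^N\big)\le12k.$$
*For $k<1$, the single ball centered at zero suffices.*

*Proof.* The last statement is clear, so let $k\ge1$. Take a finite sum $\sum_iw_iv_i/\sqrt{\ell_i}$ with $\sum_i|w_i|\le1$. Deleting the terms with $\ell_i>k$ changes it by at most $k^{-1/2}$. Call the remaining sum $z$.

Round the remaining numbers $kw_i/\ell_i$ independently and without bias to neighboring integers $\zeta_i$. Then $\operatorname{Var}\zeta_i\le\mathbb E|\zeta_i|=k|w_i|/\ell_i$. Put
$$z'=k^{-1}\sum_i\zeta_i\sqrt{\ell_i}\,v_i,\qquad X=\sqrt k\,(z-z').$$
Each coordinate $X_j$ is a sum of independent centered variables bounded by one, of total variance at most one. The inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\mathbb Ee^{|X_j|}\le2e$.

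Let $t=2\ln(eN/k)\ge2$, and round $X_j/t$ toward zero to an integer $\omega_j$. Then $\mathbb E|\omega_j|\le2e\sum_{l\ge1}e^{-lt}\le7e^{-t}$. Since $t\le e^{t/2}$,
$$\mathbb E\Big[\sum_i\ell_i|\zeta_i|+t\sum_j|\omega_j|\Big]\le k+7Ne^{-t/2}\le4k.$$
Choose an outcome for which the bracket is at most $4k$. The number of integer pairs $(\zeta,\omega)$ with this property is at most
$$e^{4k}\prod_i\Big(\sum_{u\in\mathbb Z}e^{-\ell_i|u|}\Big)\Big(\sum_{u\in\mathbb Z}e^{-t|u|}\Big)^N\le\exp(4k+4+4Ne^{-t})\le e^{12k}.$$
The pair determines $z'+t\omega/\sqrt k$, which is within $(1+t)/\sqrt k\le3k^{-1/2}\ln(eN/k)$ of the original point. ∎

*Proof of Theorem 1.* Consider both cases and all types in which $R$ is a power of two. We have $s\le3\lambda\le N$, so $\rho=\Phi(N,s)$ lies in $[N^{-b},1]$. Apply Lemma 2 with this $\rho$. Let $U_0$ be the uniformly closed absolutely convex hull of all the resulting functions $\rho\Gamma_Nv$. It is a compact subset of $Lip^r$.

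We estimate its entropy. For a given $s$, we have $L,D,\log_2R\le2^s$ and $n\le2^{4s}$. So at most $2^{9s}$ pairs of a type and a case have that value of $s$. Give each of their vectors the weight $\ell=(C_4+10)s$. The sum of $e^{-\ell}$ over all vectors is at most $\sum_{s\ge1}2^{-s}=1$.

Let $Z_N$ be the set in Lemma 3 formed from the vectors of length $N$, or $\{0\}$ if there are none. With $\gamma=\alpha-1/2>0$,
$$U_0\subset\sqrt{C_4+10}\ \overline{\sum_NN^{-\gamma}\Gamma_NZ_N},$$
where $N$ runs over the powers of $2^d$. Fix $k\ge1$ and cover the summands as follows.

- For $N\le k$, Lemma 3 covers $N^{-\gamma}Z_N$ by $e^{12N}$ cubes of radius $3N^{-\alpha}$. Subdivide them into cubes of radius at most $3k^{-\alpha}N/k$. The logarithm of their number is at most $CN(1+\ln(k/N))$.
- For $N>k$, apply Lemma 3 with $k(k/N)^\gamma$ in place of $k$. The logarithm of the number of cubes is at most $12k(k/N)^\gamma$. After scaling by $N^{-\gamma}$, their radius is at most $Ck^{-\alpha}(k/N)^{\gamma/2}(1+\ln(N/k))$.

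The radii sum to at most $Ck^{-\alpha}$, and the logarithms to at most $Ck$. For all large $N$ the only center is zero. By (7), $\ln\mathcal N(Ck^{-\alpha},U_0,L_\infty)\le Ck$. As $U_0$ lies in the unit ball, it follows that $\log_2\mathcal N(\varepsilon,U_0,L_\infty)\le C\varepsilon^{-1/\alpha}$ for all $\varepsilon>0$. Hence $U^*=U_0/\nu$ satisfies (2) for a sufficiently large constant integer $\nu$.

Finally, let $\mathcal S$ have any type $(n,L,D,R)$. Repeating its last hidden layer $\nu$ times in parallel gives $\nu\mathcal H_{\mathcal S,\sigma}\subset\mathcal H_{\mathcal S',\sigma}$. Here $\mathcal S'$ has type $(n,L,\nu D,R')$, with $R'\in[R,2R)$ a power of two. This changes $\kappa$ and $s$ only by constant factors. Lemma 2 for the type of $\mathcal S'$ now gives (3) in case (i) and (4) in case (ii). ∎

## Appendix B: Covering Numbers and Additive Codes

Here we work in a finite-dimensional Euclidean space with unit ball $B$. No constant depends on its dimension. We write $P_E$ for the orthogonal projection onto $E$, and $h_V(x)=\sup_{f\in V}\langle x,f\rangle$.

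An *$(m,M)$-code* is a Minkowski sum of at most $m$ nonempty sets, called tables. Each table has at most $M$ elements, all of norm at most $M$. Such sums are the codebooks of multistage vector quantization. Temlyakov [10] bounded entropy in terms of errors of sparse approximation. The following theorem goes in the opposite direction.

**Theorem 3.** *Let $\alpha>1/2$. Let $V\subset B$ be compact, convex and symmetric, with $\log_2\mathcal N(\varepsilon,V)\le2\varepsilon^{-1/\alpha}$ for all $\varepsilon>0$. There is $C=C(\alpha)$ such that, for all integers*
$$m\ge C,\qquad\log_2m\le s\le m^{1/4},\tag{8}$$
*some $(Cm,2^{Cs})$-code $\mathcal C$ satisfies $V\subset\mathcal C+C\sqrt m\,(ms)^{-\alpha}B$.*

The linear estimate of [6], even with $ms$ coefficients, gives an error larger by the factor $\sqrt s$. We remove this factor through four lemmas. In Lemmas 4 and 6, $V$ is as in Theorem 3 and $G$ is a standard Gaussian vector. The first lemma is a form of the link between entropy and Gaussian small balls found by Kuelbs and Li [17].

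**Lemma 4.** *There is $C_0=C_0(\alpha)\ge1$ with the following property. For $N\ge1$, let $t=C_0N^{1/2-\alpha}$, and let $\mathcal P$ be the nearest-point map onto $\{z:h_V(z)\le t\}$. Then $\mathbb E\|G-\mathcal P(G)\|^2\le CN$.*

*Proof.* Let $W=h_{B\cap N^\alpha V}$. Dudley's inequality [20] gives
$$\mathbb EW(G)\le C\int_0^1\sqrt{N\varepsilon^{-1/\alpha}}\,d\varepsilon\le\tfrac12C_0\sqrt N$$
for a suitable $C_0$, because $\alpha>1/2$. Thus $W(G)\le C_0\sqrt N$ with probability at least $1/2$.

The formula for the support function of an intersection [21, Cor. 16.4.1] reads
$$W(z)=\min_{z=z_1+z_2}\big(\|z_1\|+N^\alpha h_V(z_2)\big).$$
So $W(z)\le C_0\sqrt N$ implies $\|z-\mathcal P(z)\|\le C_0\sqrt N$. This distance is a $1$-Lipschitz function of $z$, so its Gaussian variance is at most one [20]. By Chebyshev's inequality its mean is at most $C_0\sqrt N+2$, and the lemma follows. ∎

The next lemma perturbs a Gaussian variable slightly in $L_1$ so that small correlations become much smaller.

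**Lemma 5.** *For each integer $k\ge1$ there is $A_k>0$ with the following property. For every $s>0$ there is a function $\psi$ such that, for jointly Gaussian standard variables $Z,Z'$ with correlation $\varrho$,*
$$\mathbb E|Z-\psi(Z)|\le\frac{A_k}{\sqrt s},\qquad\mathbb EZ\psi(Z)=0,\qquad|\mathbb E\psi(Z)\psi(Z')|\le\frac{A_k^2}{s}\sum_{j>k}\frac{(|\varrho|s)^j}{j!}.$$

*Proof.* Solve the Vandermonde system $\sum_{l=0}^kw_l(l/k)^j=\delta_{j,1}$, $0\le j\le k$, and set $A_k=\sum_l|w_l|$. With $\tau_l=l\sqrt s/k$, define
$$\psi(z)=z-s^{-1/2}\sum_{l=0}^kw_le^{\tau_lz-\tau_l^2/2}.$$
Each exponential is positive and has Gaussian mean one, which proves the first claim.

The Hermite expansion $e^{\tau z-\tau^2/2}=\sum_j\tau^jH_j(z)/j!$ gives $\psi=\sum_{j>k}u_jH_j/j!$ with $|u_j|\le A_ks^{(j-1)/2}$. The other two claims follow from $\mathbb EH_i(Z)H_j(Z')=\delta_{ij}\,j!\,\varrho^j$. ∎

We now come to the central step.

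**Lemma 6.** *Assume (8) and $m\le N\le ms$. There are a subspace $E$ with $\dim E\le CN$ and a $(2m^{11/12},2^{Cs})$-code $\mathcal D$ such that*
$$(I-P_E)V\subset\mathcal D+CN^{1/2-\alpha}s^{-1/2}B.$$

*Proof.* Take $t$ and $\mathcal P$ from Lemma 4. Put
$$\Delta=G-\mathcal P(G),\qquad Tx=\mathbb E[\langle G,x\rangle\Delta],\qquad V'=(I-T^*)V.$$
Bessel's inequality gives $\|T\|_{HS}^2\le\mathbb E\|\Delta\|^2\le CN$. For a unit vector $x$ and $f\in V$,
$$\langle(I-T)x,f\rangle=\mathbb E\big[\langle G,x\rangle\langle\mathcal P(G),f\rangle\big],\qquad|\langle\mathcal P(G),f\rangle|\le t.\tag{9}$$
In particular, $h_{V'}(x)\le t$.

*Step 1: few separated directions have a large support value.* Apply Lemma 5 with $k=\lceil48\alpha\rceil+12$, and write $A=A_k$. For unit $x$ set
$$v(x)=\mathbb E[\psi(\langle G,x\rangle)\Delta].$$
The second claim of Lemma 5 implies $\mathbb E[\psi(\langle G,x\rangle)G]=0$, so $\mathbb E[\psi(\langle G,x\rangle)\mathcal P(G)]=-v(x)$. Replace $\langle G,x\rangle$ by $\psi(\langle G,x\rangle)$ in (9) and use $\|f\|\le1$. This gives
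$$h_{V'}(x)\le\|v(x)\|+At/\sqrt s.$$
Call a unit vector $x$ *heavy* if $h_{V'}(x)>2At/\sqrt s$. A heavy vector has $\|v(x)\|>At/\sqrt s$.

Let $\eta=m^{-1/3}$. Suppose that $x_1,\dots,x_M$ are heavy and $|\langle x_i,x_j\rangle|\le\eta$ for $i\ne j$. Since $\eta s\le m^{-1/12}\le1$, Lemma 5 bounds the absolute row sums of the Gram matrix of the variables $\psi(\langle G,x_i\rangle)$ by
$$\frac{A^2}{s}\big(e^s+M(\eta s)^{k+1}\big).$$
This also bounds its operator norm. In any Hilbert space, $\sum_i\langle y,\psi_i\rangle^2$ is at most $\|y\|^2$ times the norm of the Gram matrix of the $\psi_i$. Applying this to each coordinate of $\Delta$, we obtain
$$M\frac{A^2t^2}{s}\le\sum_i\|v(x_i)\|^2\le\frac{A^2}{s}\big(e^s+M(\eta s)^{k+1}\big)\,CN.$$
Here $N/t^2\le N^{2\alpha}\le m^{4\alpha}$ and $(\eta s)^{k+1}\le m^{-4\alpha-1}$. Thus $M\le Cm^{4\alpha}e^s+CM/m$. For $m$ large, (8) yields $M\le2^{Cs}$.

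*Step 2: a code for $V'$.* Take a maximal family as in Step 1, and put $\mathcal A=\{0,\pm x_1,\dots,\pm x_M\}$. By maximality, every heavy $x$ satisfies $h_{\mathcal A}(x)>\eta$. Hence every unit vector, heavy or not, satisfies
$$h_{V'}(x)\le(t/\eta)\,h_{\mathcal A}(x)+2At/\sqrt s.$$
By separation,
$$V'\subset(t/\eta)\operatorname{conv}\mathcal A+2Ats^{-1/2}B.$$

Let $m'=\lceil s/\eta^2\rceil\le2m^{11/12}$. Any point of $(t/\eta)\operatorname{conv}\mathcal A$ is the mean of a random element of $(t/\eta)\mathcal A$. The average of $m'$ independent copies has mean square error at most $t^2/(\eta^2m')\le t^2/s$. So the sum $\mathcal D'$ of $m'$ copies of the table $t(\eta m')^{-1}\mathcal A$ satisfies
$$V'\subset\mathcal D'+(2A+1)ts^{-1/2}B.$$

*Step 3: returning to $V$.* Let $F$ be spanned by the right singular vectors of $T$ with singular value at most $1/2$. Its codimension is at most $4\|T\|_{HS}^2\le CN$, and $\|(I-T)x\|\ge\|x\|/2$ on $F$. Put
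$$E=((I-T)F)^\perp,\qquad T_1=((I-T)|_F)^{-1}(I-P_E).$$
Then $\dim E\le CN$, $\|T_1\|\le2$ and $(I-T)T_1=I-P_E$. Taking adjoints shows that $(I-P_E)V=T_1^*V'$. The code $\mathcal D=T_1^*\mathcal D'$ has the required properties. ∎

It remains to encode the component in $E$. The last lemma does this by successive refinement, which avoids a logarithmic loss.

**Lemma 7.** *Let $V\subset B$ be any set. Let $m\ge2$ and $s$ be integers with $\log_2m\le s\le m^{1/4}$, and let $K\ge1$, $\gamma>0$ and $\varepsilon\ge m^{-K}$. Suppose that for each integer $N\in[m,ms]$ there are a subspace $E$ with $\dim E\le KN$ and a $(2m^{11/12},2^{Ks})$-code $\mathcal D$ such that*
$$(I-P_E)V\subset\mathcal D+\varepsilon(ms/N)^\gamma B.$$
*Then $V\subset\mathcal C+2^{\gamma+1}\varepsilon B$ for some $(Cm,2^{Cs})$-code $\mathcal C$, where $C=C(K,\gamma)$.*

*Proof.* We may assume $\varepsilon\le1$, since otherwise $\mathcal C=\{0\}$ works.

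We first quantize a ball of radius $\rho$ in dimension $N'$. Let $0<\vartheta\le1$. Split the coordinates into blocks of length at most $l$. In each block, round the norm down to a multiple of $\vartheta\rho/(2N')$, and round the direction to a $\vartheta/2$-net of the sphere. The error in a block $y$ is at most $\vartheta\|y\|/2+\vartheta\rho/(2N')$, so the total error is at most $\vartheta\rho$. This uses
$$\lceil N'/l\rceil\ \text{tables, each of size at most}\ (3N'/\vartheta)(5/\vartheta)^l,\tag{10}$$
whose elements have norm at most $\rho$.

Let $J=\lfloor\log_2s\rfloor$. For $0\le j\le J$, take $E_j,\mathcal D_j$ from the hypothesis with $N=2^jm$, and put $\varepsilon_j=\varepsilon(s/2^j)^\gamma$. Starting from $\mathcal C_{-1}=\{0\}$, define
$$\mathcal C_j=\mathcal D_j+P_{E_j}\mathcal C_{j-1}+\mathcal Q_j.$$
Here $\mathcal Q_0$ approximates the unit ball of $E_0$ within $\varepsilon_0$, using (10) with $l=1$ and $\vartheta=\min\{1,\varepsilon_0\}$. For $j\ge1$, $\mathcal Q_j$ approximates the ball of radius $2\varepsilon_{j-1}$ in $E_j$ within $\varepsilon_j$, using $l=s$ and $\vartheta=2^{-\gamma-1}$.

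For $f\in V$, let $f'\in\mathcal C_{j-1}$ be a nearest point. The identity
$$f=(I-P_{E_j})f+P_{E_j}f'+P_{E_j}(f-f')$$
shows by induction that $V\subset\mathcal C_j+2\varepsilon_jB$.

A projection acts on a code table by table. Hence all tables of $\mathcal C_J$ have size and norms at most $2^{Cs}$, and their number is at most
$$2(J+1)m^{11/12}+Km+\sum_{j=1}^J\lceil K2^jm/s\rceil\le Cm.$$
Since $\varepsilon_J\le2^\gamma\varepsilon$, we may take $\mathcal C=\mathcal C_J$. ∎

*Proof of Theorem 3.* By Lemma 6, the hypothesis of Lemma 7 holds with $\gamma=\alpha-1/2$, $\varepsilon=C\sqrt m\,(ms)^{-\alpha}\ge m^{-2\alpha}$, and a constant $K$ depending only on $\alpha$. ∎

## Appendix C: Proof of Theorem 2

We first show that each free parameter can select one table entry per layer. The construction uses digit extraction [18], with gaps between digits as in [19]. The idea of placing a decoder in the fixed weights appears in [8].

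**Lemma 8.** *Let $L\ge2$ and let $M\ge nL$ be an integer. For $1\le j\le n(L-1)$ and $0\le i<M$, let $u_{j,i}$ be a ReLU net with one hidden layer, whose width and entries are bounded by $M$. There is a structure of type $(n,L,M^C,1)$, with $C=C(d)$, whose ReLU nets include every sum $\sum_ju_{j,i_j}$.*

*Proof.* We first allow weights of size $M^C$. Split the indices $i_j$ into $n$ groups of $L-1$. Encode a group $(i_1,\dots,i_{L-1})$ as
$$\theta=\sum_{l=1}^{L-1}2i_l(2M)^{-l}\in[0,1).$$
The first layer contains the hidden units of all the $u_{j,i}$, together with $n$ units $(0\cdot x+\theta)_+$. Their $n$ thresholds are the only free parameters. Any nonnegative value can be carried to the next layer by one unit.

For $y=2M\theta$ we have $y\in[2i_1,2i_1+1)$, so
$$i_1=\sum_{i=1}^{M-1}\big[(y-2i+1)_+-(y-2i)_+\big].$$
The remainder $(y)_+-2i_1$ encodes the other indices in the same way. Each of the layers $2,\dots,L-1$ extracts one index from every group, and the last remainder equals $i_{L-1}/M$. Thus all indices $i_j$ and all values $u_{j,i}(x)$ are fixed linear combinations of the units in layer $L-1$.

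The function
$$\chi(y)=-(y+2)_++2(y+1)_+-2(y-1)_++(y-2)_+$$
equals $y$ on $[-1,1]$ and vanishes for $|y|\ge2$. Put $\Lambda=(d+1)M^3\ge\|u_{j,i}\|_\infty$. The last hidden layer and the output compute
$$\sum_j\sum_{i=0}^{M-1}\Lambda\,\chi\big(u_{j,i}(x)/\Lambda+3(i_j-i)\big)=\sum_ju_{j,i_j}(x).$$

All widths and entries are bounded by an integer $H\le M^C$. Scale each unit of the first layer by $1/H$. Replace each later unit by $H^3$ copies, each computing $H^{-2}$ times its value. The original value is then $1/H$ times the sum of the copies. By the homogeneity of ReLU, this realizes the same functions with all entries in $[-1,1]$ and width at most $H^4$. ∎

*Proof of Theorem 2.* Let $m,s$ satisfy (8); we choose them at the end. Recall that $b=\max\{\alpha,r/d\}$, so $\Phi(ms,s)\ge m^{-2b}$.

Let $\Pi$ be the orthogonal projection of $L_2$ onto the span of
$$\prod_{i=1}^d\cos\big(\pi k_i(x_i+1)/2\big),\qquad0\le k_i\le\lceil m^{2b/\min\{r,1\}}\rceil.$$
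Reflection across the faces of the cube extends $f\in Lip^r$ to a periodic Hölder function of order $\min\{r,1\}$. Jackson's theorem therefore gives
$$\|f-\Pi f\|_2\le Cm^{-2b}.\tag{11}$$

We construct two codes in the range of $\Pi$.

First, the closure $V$ of $\Pi(U-U)/2$ satisfies the hypotheses of Theorem 3. For any fixed $f_0\in U$ we have $\Pi U\subset\Pi f_0+2V$. Hence a $(Cm,2^{Cs})$-code approximates $\Pi U$ within $C\sqrt m\,(ms)^{-\alpha}$.

Second, piecewise polynomials of degree less than $r$ on $\lceil N^{1/d}\rceil^d$ equal cubes form a space of dimension at most $CN$. By Taylor's theorem, this space approximates $Lip^r$ within $CN^{-r/d}$. Apply Lemma 7 to $\Pi Lip^r$, with $E$ the image of this space under $\Pi$, $\mathcal D=\{0\}$ and $\gamma=r/d$. We obtain a $(Cm,2^{Cs})$-code with error $C(ms)^{-r/d}$.

Choose the better code, or the second one if $U=Lip^r$. It has at most $C_5m$ tables for a constant $C_5\ge2$. Since $m\le2^s$, every table entry is a sum of at most $2^{Cs}$ functions $a\cos(w\cdot x+w_0)$ with $|a|,\|w\|,|w_0|\le2^{Cs}$. Interpolate the cosine piecewise linearly on a sufficiently fine grid, of mesh $2^{-Cs}$. This approximates each entry uniformly within $m^{-2b-1}$ by a ReLU net with one hidden layer whose width and entries are at most $2^{Cs}$. The sums in the code change by at most $C_5m^{-2b}$.

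Now set
$$m=\lfloor n(L-1)/C_5\rfloor,\qquad s=\lfloor\beta^{-1}\log_2D\rfloor.$$
Condition (5) implies $nL\ge\beta^4$. For a large constant $\beta$, the integer $m$ is therefore large, and $nL/(4C_5)\le m\le nL/2$. Moreover,
$$\log_2m\le\log_2(nL)-1\le s\le(nL)^{1/4}/\beta\le m^{1/4}.$$
So (8) holds.

Pad the code with tables $\{0\}$, repeat entries as needed, and apply Lemma 8 with $M=2^{Cs}$. The resulting width is $2^{C's}$ with $C'$ independent of $\beta$, so it is at most $D$ once $\beta\ge C'$. By (11), the error on $U$ is at most $C\Phi(ms,s)$. For $U=Lip^r$ it is at most $C(ms)^{-r/d}$. Since $m\asymp nL$ and $s\asymp\log_2D$, the theorem follows. ∎
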